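# Reinforcement learning in signaling games with restricted signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Roth–Erev learning in a signaling game where each state can be expressed by only some of the signals, the admissible pairs forming an arbitrary bipartite graph. Hu, Skyrms and Tarrès (2011) showed that the players can be trapped in a language that earns an arbitrarily small fraction of the optimal payoff. We ask which fraction they can count on. We prove that, on every graph whose minimal degree exceeds a fixed power of the logarithm of its maximal degree, they learn an almost maximal matching in polynomial time, and so earn asymptotically at least one half of the optimum. The constant $1/2$ is sharp, and no positive constant survives without a degree condition. Finally, the guarantee is due to the noise: on some graphs the success probability tends to $1$ for the learning process and to $0$ for its mean-field ODE.

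## 1 Introduction

### 1.1 Signaling game with restricted signals

In the game of Lewis (1969), Sender sees a state and emits a signal, and Receiver tries to recover the state from the signal. Both are rewarded if he does.

It is usually assumed that any signal could come to stand for any state. But a gesture may have to resemble its referent, and a call may be impossible to produce in some circumstances. When only some state–signal pairs are admissible, the signals must be shared out among the states that compete for them. Building the best language then amounts to finding a maximum matching. We study how well this is done by players who only repeat what has worked before.

### 1.2 The model

Let $G$ be a finite bipartite graph without isolated vertices. Its vertex classes are a set $\mathcal S_1$ of $M_1$ states and a set $\mathcal S_2$ of $M_2$ signals, and its edge set $E$ lists the admissible pairs. Each edge $e=ij$ carries a weight $V_e=V_{ij}=V_{ji}$, and $V_i:=\sum_{e\ni i}V_e$.

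1. **Initial setting.** Every edge has weight $1$, unless otherwise stated.
2. **Reinforcement learning.** At each round a state $i$ is drawn uniformly. Sender chooses a signal $j\sim i$ with probability $V_{ij}/V_i$. Receiver then chooses a state $k\sim j$ with probability $V_{kj}/V_j$.
3. **Updating rule.** If $k=i$, then $V_{ij}$ increases by $1$.

When $G$ is complete, this is the model of Hu, Skyrms and Tarrès (2011). Following them, we call
$$H:=\sum_{ij\in E}\frac{V_{ij}^2}{V_iV_j}$$
the *communication potential*. We write $H_n$ for its value after $n$ rounds, so that the next round succeeds with probability $H_n/M_1$.

### 1.3 Questions

Argiento, Pemantle, Skyrms and Volkov (2009) proved that learning is almost surely optimal on the complete graph with two states and two signals. On general complete graphs, Hu, Skyrms and Tarrès (2011) proved that $(H_n)$ is a submartingale. They also showed that every spanning union of disjoint stars is the limit language with positive probability. Kious and Tarrès (2016) extended this analysis to arbitrary networks.

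These results describe which languages are possible, and some are very poor. The potential of a union of stars is the number of stars, and two stars suffice to span a complete bipartite graph. On that graph, the submartingale property gives only $\mathbb EH_n\ge H_0=1$.

**Question 1.1.** *Does reinforcement learning secure a fixed fraction of the optimal payoff, whatever the restrictions? If so, which fraction, and how soon?*

For other games, Kleinberg, Piliouras and Tardos (2009) and Panageas and Piliouras (2016) showed that learning can do much better than the worst equilibrium. They argue through the stable equilibria and the basins of attraction of a differential equation. Here the corresponding equation is
$$\frac{dx_{ij}}{dt}=x_{ij}\Big(\frac{x_{ij}}{x_ix_j}-H(x)\Big),\tag{1.1}$$
for the normalized weights $x_e=V_e/\sum_fV_f$.

**Question 1.2.** *Does the mean-field ODE predict the quality of the language that is learned?*

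To our knowledge neither question has been studied for this model.

## 2 Main results

### 2.1 Matchings and communication potential

**Definition 2.1.** A *matching* is a set of disjoint edges. It is *maximal* if no edge can be added to it. Let $\nu$ be the largest size of a matching of $G$, and $\mu$ the smallest size of a maximal matching. Let $\delta$ and $D$ be the minimal and maximal degrees of $G$.

**Lemma 2.1.** *The best success probability of strategies supported on $G$ is $\nu/M_1$. In particular $H\le\nu$. Moreover $\mu\ge\nu/2$, $|E|\le2\nu D$ and $\delta\le\nu$.*

*Proof.* Given the strategies, let each vertex independently choose a neighbour according to them. The mutual choices form a matching, whose expected size is $M_1$ times the success probability. Following a maximum matching gives equality.

The endpoints of a maximal matching meet every edge, so $\nu\le2\mu$ and $|E|\le2\nu D$. A matching with fewer than $\delta$ edges misses some state and one of its neighbours, so it is not maximal. ∎

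### 2.2 Main results

On any graph $(H_n)$ is a bounded submartingale (Lemma 3.2). We denote its limit by $H_\infty$.

**Theorem 2.1.** *There is a universal constant $C$ such that, for every graph $G$ with $\delta\ge(\log D)^{41}$,*
$$\mathbb E\Big[\sup_{n\ge M_1D^3}(\mu-H_n)^+\Big]\le C\,\delta^{-1/40}\,\nu .$$
*In particular, as $\delta\to\infty$, with probability tending to $1$ we have $H_n\ge(1/2-o(1))\nu$ for all $n\ge M_1D^3$.*

**Remark.** The hypothesis does not involve the number of vertices. Since the bound is in terms of $\mu$, it can give more than one half. For instance, if $G$ is $D$-regular and its biadjacency matrix has second singular value $\lambda$, the expander mixing lemma gives $\mu\ge(1-\lambda/D)\nu$.

**Theorem 2.2.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that each of the following holds for some graphs that have a perfect matching, with $D$ arbitrarily large and $M_1\le 3D$.*

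**(a)** *$\delta\ge D^c$ and $\mathbb E\sup_nH_n\le(1/2+\epsilon)\nu$.*

**(b)** *$\delta\ge c\log D$ and $\mathbb E\sup_{n\le\exp(D^{1/5})}H_n\le\epsilon\nu$.*

**(c)** *$\delta\ge c\log\log D$ and $\mathbb E\sup_nH_n\le\epsilon\nu$.*

By (a), the constant $1/2$ cannot be improved, even with unlimited time. By (b), the degree needed for a guarantee in polynomial time lies between two powers of $\log D$. By (c), there is no guarantee on all graphs, even in the limit.

We have not optimized the exponent $41$. For $H_\infty$, the range of degrees between (c) and Theorem 2.1 remains open.

The next theorem answers Question 1.2 in the negative.

**Theorem 2.3.** *There are graphs $G_K$, defined for all large $K\in\mathbb N$, with the following properties.*

**(a)** *$\mathbb EH_\infty/M_1\to1$ as $K\to\infty$.*

**(b)** *The solution of (1.1) started from equal weights on $G_K$ converges to an equilibrium whose graph is a spanning union of stars, and at which $H/M_1=2/(K+1)$.*

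**(c)** *If $K$ is fixed and all initial weights equal $a\in\mathbb N$, then $\mathbb P\big(H_\infty/M_1=2/(K+1)\big)\to1$ as $a\to\infty$.*

**Remark.** The equilibrium in (b) is linearly stable, by Proposition 5.2 of Hu, Skyrms and Tarrès (2011). Skyrms (2010) observed in simulations of small games that initial weights affect how often learning fails. Parts (a) and (c) show that they can turn almost complete success into almost complete failure.

### 2.3 Contents

In Section 3 we represent the weights by explosive birth processes and show that $H$ hardly ever decreases. In Section 4 we prove Theorem 2.1. In Section 5 we construct the graphs of Theorems 2.2 and 2.3. We never need the convergence of the normalized weights.

### 2.4 Notation

We write $\mathsf{Cst}$ for a universal positive constant, which may change from line to line, and $|B|$ for the Lebesgue measure of a set $B\subset\mathbb R$. Two distinct edges are *adjacent* if they share a vertex. All paths are right-continuous.

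## 3 Continuous time

### 3.1 Clocks

From now on the rounds are played at the jump times of an independent Poisson process of rate $M_1$, and we write $V_e(t)$ and $H(t)$. The weight of $e=ij$ then jumps at rate $r_e:=V_e^2/(V_iV_j)$, and $V_i$ jumps at rate $h_i:=\sum_{e\ni i}r_e\le1$. Hence, enlarging the probability space if necessary, there is for each vertex $i$ a Poisson process $\Pi_i$ of rate $1$ such that
$$V_i(t)\le V_i(0)+\Pi_i(t).\tag{3.1}$$

We use Rubin's construction (see Davis (1990)), with interacting clocks as in Tarrès (2011). Explosion times are a standard tool for a single superlinear urn; see Oliveira and Spencer (2005) and Gottfried and Grosskinsky (2024).

Let $\xi^e_v$, for $e\in E$ and $v\ge1$, be independent exponential variables of mean $1$. Let $Y_e$ be the birth process that starts from $1$ and stays at $v$ for a time $\xi_v^e/v^2$. It reaches $m$ at time $Z^e_m:=\sum_{v<m}\xi^e_v/v^2$ and explodes at time $\zeta_e:=Z^e_\infty$. The weights can be realized as
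$$V_e(t)=Y_e(c_e(t)),\qquad c_e(t):=\int_0^t\frac{ds}{V_i(s)V_j(s)}\qquad(e=ij),\tag{3.2}$$
since this process has the required jump rates. We call $c_e$ the *clock* of $e$. Its derivative $c_e'$ is nonincreasing and at most $1$. By (3.1), the *gap* $g_e:=\zeta_e-c_e$ is always positive.

**Definition 3.1.** Given $\kappa\ge1$, the edge $e$ is *regular* if $1/\kappa\le Y_e(s)(\zeta_e-s)\le\kappa$ for all $s\in[0,\zeta_e)$.

If $e$ is regular, then $1/\kappa\le\zeta_e\le\kappa$ and, for all $t$,
$$\frac1{\kappa V_e(t)}\le g_e(t)\le\frac\kappa{V_e(t)},\qquad t\,c_e'(t)\le c_e(t)\le\kappa,\tag{3.3}$$
$$\int_0^tV_e\,dc_e\le\kappa\log\frac{\zeta_e}{g_e(t)}\le\kappa\log\big(\kappa^2V_e(t)\big).\tag{3.4}$$

**Lemma 3.1.**

**(a)** *$\mathbb P(e\text{ is not regular})\le\mathsf{Cst}\,\exp(-\kappa/10)$.*

**(b)** *$\mathbb P(\zeta_e\le3/m)\ge\frac12\,15^{-m}$ for every integer $m\ge1$.*

**(c)** *If $m\ge2\kappa^2$ and $B\subset[0,s]$ is a Borel set, then*
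$$\mathbb P(Z_m^e\in B,\ e\text{ is regular})\le\mathsf{Cst}\,\kappa^2\,|B|\;\mathbb P(Z^e_m\le s).$$

*Proof.* We drop the index $e$ and set $R_v:=\sum_{u\ge v}\xi_u/u^2$.

(a) We may assume that $\kappa$ is large. If $e$ is not regular, then $R_v>\kappa/v$ or $R_{v+1}<1/(\kappa v)$ for some $v$. Now
$$\mathbb E\exp(v^2R_v/2)=\prod_{u\ge v}\Big(1-\frac{v^2}{2u^2}\Big)^{-1}\le\exp(2v),$$
$$\mathbb E\exp(-m^2R_{v+1})=\prod_{u>v}\Big(1+\frac{m^2}{u^2}\Big)^{-1}\le2^{v-m}.$$
Take $m=\lfloor\kappa v/4\rfloor$. By Markov's inequality the two events have probabilities at most $\exp(2v-\kappa v/2)$ and $\exp(\kappa v/16)\,2^{v+1-\kappa v/4}$. It remains to sum over $v$.

(b) We have $\zeta\le3/m$ if $R_{m+1}\le2/m$ and $\xi_v\le v^2/m^2$ for all $v\le m$. This event has probability at least $\frac12\prod_{v\le m}v^2/(2m^2)\ge\frac12\,15^{-m}$.

(c) The variable $Z_m$ is a sum of independent exponentials. Its density is therefore log-concave, and so is its distribution function $F$ (Prékopa (1973)). By (b), $F(1/(4\kappa))\ge\exp(-\mathsf{Cst}\,\kappa)$. Concavity then gives, for $u\ge1/(2\kappa)$,
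$$\frac{F'(u)}{F(u)}\le\frac{-\log F(1/(4\kappa))}{u-1/(4\kappa)}\le\mathsf{Cst}\,\kappa^2 .$$
If $e$ is regular, then $Z_m\ge1/\kappa-\kappa/m\ge1/(2\kappa)$. Integrating $F'$ over $B\cap[1/(2\kappa),s]$ proves the claim. ∎

### 3.2 Near monotonicity of the potential

The submartingale property below is Theorem 2.1 of Hu, Skyrms and Tarrès (2011), there stated for complete graphs. We redo the computation because we also need the size of the jumps.

**Lemma 3.2.** *$H$ is a submartingale, and*
$$\mathbb E\sup_{0\le s\le t<\infty}\big(H(s)-H(t)\big)\le\mathsf{Cst}\,\nu/\delta .$$

*Proof.* Let $p_{ij}:=V_{ij}/V_i$, so that $r_{ij}=p_{ij}p_{ji}$ and $h_i=\sum_jp_{ij}p_{ji}$. A reinforcement of $e=ij$ changes $H$ by
$$J_e=\frac{p_{ji}-h_i}{V_i+1}+\frac{p_{ij}-h_j}{V_j+1}+\frac{(1-p_{ij})(1-p_{ji})}{(V_i+1)(V_j+1)}.$$
By Jensen's inequality,
$$\sum_er_eJ_e\ge\sum_{i\in\mathcal S_1\cup\mathcal S_2}\frac1{V_i+1}\Big(\sum_jp_{ij}p_{ji}^2-h_i^2\Big)\ge0 .$$
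Jensen's inequality also gives $\sum_jr_{ij}h_i^2=h_i^3\le\sum_jr_{ij}p_{ji}^2$. Hence
$$\sum_er_eJ_e^2\le\mathsf{Cst}\sum_er_ey_e^2,\qquad\text{where } y_{ij}:=\frac{V_{ij}}{V_iV_j}\le\min\Big(\frac1{V_i},\frac1{V_j}\Big).$$

Every reinforcement increases the weight of one of the $2\nu$ endpoints of a fixed maximum matching. So the sum of $y_e^2$ over all reinforcements is at most $2\nu\sum_{v\ge\delta}v^{-2}\le4\nu/\delta$. The martingale part of $H$ therefore has second moment at most $\mathsf{Cst}\,\nu/\delta$. We conclude by Doob's inequality, since $\sqrt{\nu/\delta}\le\nu/\delta$. ∎

## 4 Emergence of a maximal matching: Proof of Theorem 2.1

Let us first explain the idea. An edge that nears its explosion time well ahead of the adjacent edges takes over both its endpoints, and almost stops the adjacent clocks. If this always happened, learning would build a matching greedily. The factor $1/2$ is the classical guarantee of greedy matching; see Dyer and Frieze (1991) for its sharpness under a random order.

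We must therefore exclude near ties, although the clocks depend on the whole graph. We do so by showing that the rest of the process can hardly detect an edge whose weight is far below $\sqrt\delta$.

### 4.1 Active and established edges

The theorem is trivial for bounded $D$, so we assume that $D$ is large. Set
$$\kappa:=\lfloor\delta^{1/40}\rfloor,\qquad L:=\kappa^{17},\qquad\gamma:=\kappa^{-7},\qquad T:=\kappa^9D^2 .$$
By hypothesis $\log D=o(\kappa)$. We call a quantity *negligible* if it is at most $\mathsf{Cst}\exp(-\kappa/\mathsf{Cst})$. It remains so after multiplication by a fixed power of $D$.

Let $\sigma_e$ and $\tau_e$ be the times at which $V_e$ reaches $\kappa^4$ and $L$, respectively. We call $e$ *active* if $\sigma_e\le T$, and *established* if $r_e(2T)\ge1-1/\kappa$. Since $h_i\le1$, the established edges form a matching.

**Proposition 4.1.** *The expected number of edges that are active but not established is at most $\mathsf{Cst}\,\nu/\kappa$.*

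The proof rests on Lemmas 4.1–4.3, in which we fix an edge $e=jk$. Let $\mathcal R_e$ be the event that $e$ and all adjacent edges are regular, and that $V_j(2T),V_k(2T)\le D^4$. By Lemma 3.1(a) and (3.1), its complement has negligible probability. On $\mathcal R_e$, (3.4) gives
$$\int_0^{2T}V_f\,dc_f\le\kappa^2\qquad\text{for every edge $f$ containing $j$ or $k$.}\tag{4.1}$$

### 4.2 Decoupling of an edge

Let $\tilde V$ be the process built as in (3.2) from $(Y_f)_{f\ne e}$, with the weight of $e$ held at $1$. Denote its clocks by $\tilde c_f$, including $\tilde c_e(t):=\int_0^tds/(\tilde V_j\tilde V_k)$. This process is independent of $Y_e$. Define
$$W_e(t):=Y_e(\tilde c_e(t)),\qquad W_f(t):=\tilde V_f(t)\quad(f\ne e).$$
We stop $V$ and $W$ at $\min(\tau_e,T)$, each with its own hitting time $\tau_e$.

**Lemma 4.1.** *For every measurable set $A$ of stopped paths, $\mathbb P(V\in A)\le2\,\mathbb P(W\in A)$ up to a negligible error. The same holds with $V$ and $W$ exchanged.*

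*Proof.* Both processes are Markov chains with bounded rates. Let $P$ be the law of either one and $Q$ that of the other. Let $\phi_f$ be the jump rate of $f$ under $Q$ divided by its rate under $P$.

In a given state $w$, the rates differ only in that $w_e-1$ is subtracted from $w_j$ and $w_k$ in the denominators for $W$. As $w_e\le L$ and $w_j,w_k\ge\delta$,
$$|\phi_f-1|\le3L\sum_{i\in f\cap e}\frac1{w_i}.$$
A jump of $f$ increases each $w_i$ in this sum by $1$. So, on every stopped path,
$$\sum_{\text{jumps}}(\phi_f-1)^2\le\mathsf{Cst}\,L^2/\delta\le\kappa^{-2}/4 .\tag{4.2}$$

Let $\Xi$ be the sum of $\phi_f-1$ over the jumps, minus its compensator under $P$. Then $dQ/dP$ is the terminal value of the stochastic exponential $\mathcal E(\Xi)$. For $|\lambda|\le\kappa$, (4.2) shows that the jumps of $\lambda\Xi$ are at most $1/2$ in absolute value. Hence $\mathcal E(\lambda\Xi)$ is a positive supermartingale, and
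$$\mathcal E(\lambda\Xi)\ge\exp\big(\lambda\Xi-\lambda^2\kappa^{-2}/4\big).$$

Taking $\lambda=-\kappa$ shows that the terminal value of $\Xi$ is below $-1/2$ with $P$-probability at most $\exp(1/4-\kappa/2)$. Taking $\lambda=1$ shows that $dQ/dP\ge1/2$ outside this event. ∎

### 4.3 Typical edges

For $i\in\{j,k\}$, let $n_i(t)$ be the number of edges $f\ne e$ containing $i$ with $\sigma_f\le t$. Let $m_i(t)$ be the number of those with $\tau_f\le t$.

**Definition 4.1.** The edge $e$ is *typical* if $\tau:=\tau_e\le T$ and the following conditions hold.

- **(T1)** $V_j(\tau)V_k(\tau)\le\kappa^4\tau$.
- **(T2)** $m_i\big(\tau/(1+\gamma)\big)\ge(1-\kappa^{-2})\,m_i(\tau)$ for $i\in\{j,k\}$.
- **(T3)** If $n_j(\tau)\le\kappa^2$, then $V_f(\tau)/V_l(\tau)\le\kappa^9/V_k(\tau)$ for every edge $f=jl\ne e$. The same holds with $j$ and $k$ exchanged.

**Lemma 4.2.** *Up to a negligible error,*
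$$\mathbb P(e\text{ is active and not typical})\le\frac{\mathsf{Cst}}\kappa\,\mathbb P(e\text{ is active}).$$

*Proof.* Both events depend only on the stopped path. By Lemma 4.1 it suffices to prove the bound for $W$.

Condition on $(Y_f)_{f\ne e}$. Discarding a negligible event, we assume that the edges adjacent to $e$ are regular and that $\tilde V_j(T),\tilde V_k(T)\le D^4$. These edges then satisfy (3.3) and (4.1) for $\tilde V$ on $[0,T]$. The event that $e$ itself is not regular is also negligible.

Put $s:=\tilde c_e(T)$, so that $e$ is active exactly when $Z^e_{\kappa^4}\le s$. If $e$ is regular and $\sigma_e\le T<\tau_e$, then $Z^e_{\kappa^4}\in[s-\kappa^{-3},s]$. Lemma 3.1(c) bounds this contribution as required.

Suppose now that $e$ is regular and $\tau_e\le T$. Then $\tau_e$ lies in $I:=\{t\le T:\tilde c_e(t)\le\kappa\}$. On $I$ we have $\tilde c_e'(t)\le\kappa/t$. Also $W_i\le2\tilde V_i$ up to time $\tau_e$. We show that the failure of each condition places $\tau_e$ in a subset of $I$ which is determined by $\tilde V$ and has $d\tilde c_e$-measure at most $\mathsf{Cst}\,\kappa^{-3}$.

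*Failure of (T1).* At $t=\tau_e$ we have $\tilde c_e'(t)\le4\kappa^{-4}/t$. The measure of such times is at most
$$\int_0^T\min(1,4\kappa^{-4}/t)\,dt\le\kappa^{-3}.$$

*Failure of (T2) at $i$.* Consider the levels $(1-\kappa^{-2})^{-q}$, $q=0,1,\dots$, that do not exceed $D$. There are at most $\kappa^3$ of them. The function $m_i$ first reaches or passes one of these levels during $(\tau_e/(1+\gamma),\tau_e]$. So $\tau_e$ lies in one of at most $\kappa^3$ intervals $[u,(1+\gamma)u]$ determined by $\tilde V$. Their total measure within $I$ is at most $\kappa^3\cdot\kappa\gamma=\kappa^{-3}$.

*Failure of (T3), say at $j$.* Then $\tau_e$ lies in the interval $I_j:=\{t\in I:n_j(t)\le\kappa^2\}$, and at that time
$$\tilde c_e'\le2\kappa^{-9}\max_{f\ni j,\ f\ne e}\tilde V_f\,\tilde c_f' .$$
At most $\kappa^2$ of these edges $f$ reach weight $\kappa^4$ during $I_j$. By (4.1), each contributes at most $\kappa^2$ to the integral of the maximum. All the others satisfy $\tilde V_f\tilde c_f'\le\kappa^4\min(1,\kappa/t)$ on $I_j$, by (3.3). The measure of such times is therefore at most
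$$2\kappa^{-9}\Big(\kappa^4+\kappa^4\int_0^T\min(1,\kappa/t)\,dt\Big)\le4\kappa^{-3}.$$

Thus, if $e$ is not typical, $Z_L^e=\tilde c_e(\tau_e)$ lies in a subset of $[0,s]$ which is determined by $\tilde V$ and has Lebesgue measure at most $\mathsf{Cst}\,\kappa^{-3}$. We conclude by Lemma 3.1(c), since $\mathbb P(Z^e_L\le s)\le\mathbb P(Z^e_{\kappa^4}\le s)$. ∎

Let us call a vertex *heavy* if it belongs to more than $\kappa^2$ active edges. The next lemma is deterministic.

**Lemma 4.3.** *Assume that $e$ is typical and that $\mathcal R_e$ holds.*

**(a)** *If neither endpoint of $e$ is heavy, then $e$ is established.*

**(b)** *Otherwise, some heavy endpoint $i$ of $e$ satisfies $V_i((1+\gamma)\tau_e)\ge2V_i(\tau_e)$.*

*Proof.* Write $\tau:=\tau_e$ and $a_i:=V_i(\tau)$. Say that $i\in\{j,k\}$ is *calm* at time $t\ge\tau$ if
$$V_i(t)-V_e(t)\le2\kappa^2a_i .$$
The left side is nondecreasing, so $i$ is then calm on all of $[\tau,t]$. We will use (4.1) and the bound $\int_\tau^\infty dc_e\le g_e(\tau)\le\kappa/L$.

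*Step 1. If $j$ is not heavy, $t\le2T$ and $k$ is calm on $[\tau,t)$, then $j$ is calm at time $t$.*

Let $f=jl\ne e$. We have $dc_f=(V_k/V_l)\,dc_e$, and $V_l$ is nondecreasing. By (T3),
$$V_f(\tau)\big(c_f(t)-c_f(\tau)\big)\le\frac{\kappa^9}{a_k}\int_\tau^t(2\kappa^2a_k+V_e)\,dc_e\le\kappa^9\Big(\frac{2\kappa^3}L+\frac{\kappa^2}\delta\Big)\le\frac1{2\kappa}.$$
By (3.3) this implies $g_f(t)\ge g_f(\tau)/2$, and then $V_f(t)\le2\kappa^2V_f(\tau)$. Summing over $f$ proves the claim. It also holds with $j$ and $k$ exchanged.

*Step 2. If $j$ and $k$ are calm at a time $t\in[(1+\gamma)\tau,2T]$, then $V_e(t)\ge\kappa^{20}\max(a_j,a_k)$.*

By (T1),
$$\kappa^{-11}a_ja_k\le\gamma\tau\le t-\tau=\int_\tau^tV_jV_k\,dc_e\le\frac{4\kappa^5}La_ja_k+2\kappa^4(a_j+a_k)+\kappa^2V_e(t).$$
Since $a_j,a_k\ge\kappa^{40}$, the first two terms on the right add up to at most half of the left side. Hence $V_e(t)\ge\frac12\kappa^{-13}a_ja_k$, which proves the claim.

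In case (a), Step 1 shows that there is no first time in $[\tau,2T]$ at which an endpoint fails to be calm. Step 2 then gives $V_e/V_i\ge1-2\kappa^{-18}$ at time $2T$ for both endpoints, so $e$ is established.

In case (b), suppose that no heavy endpoint has doubled its weight by time $t=(1+\gamma)\tau$. The heavy endpoints are then calm at time $t$. If the other endpoint is not heavy, it is calm by Step 1. By Step 2 both weights have more than doubled, a contradiction. ∎

### 4.4 Counting the edges

**Proof of Proposition 4.1.** Let $N$ be the number of active edges, $N_i$ the number of those containing $i$, and $X$ the number of those that are not established.

Fix a heavy vertex $i$. We count the typical edges $e\ni i$ for which $\mathcal R_e$ holds and $V_i((1+\gamma)\tau_e)\ge2V_i(\tau_e)$. For each of them $\tau_e\in[u/(1+\gamma),u)$, where $u$ is the time at which $V_i$ reaches some power of $2$ not exceeding $D^4$. There are at most $\kappa$ such times $u$.

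Among the edges that correspond to a given $u$, let $e$ be the one with the largest $\tau_e$. Every other one, say $f$, has $\tau_f\in(\tau_e/(1+\gamma),\tau_e]$. By (T2) there are at most $\kappa^{-2}N_i$ such $f$. As $i$ is heavy, our count is at most
$$\kappa(1+\kappa^{-2}N_i)\le2N_i/\kappa .$$

Summing over $i$, at most $4N/\kappa$ edges fall under Lemma 4.3(b). Every other active edge is established, is not typical, or violates $\mathcal R_e$. By Lemma 4.2 and $|E|\le2\nu D$,
$$\mathbb EX\le\frac{\mathsf{Cst}}\kappa\,(\mathbb EN+\nu).$$
The established edges form a matching, so $N\le\nu+X$. The result follows because $\kappa$ is large. ∎

**Proof of Theorem 2.1.** Every regular edge $e=ij$ meets an active edge, possibly itself. Otherwise $V_i(T),V_j(T)<\kappa^4D$, so that $c_e(T)>T/(\kappa^8D^2)=\kappa$, contrary to (3.3).

Extend the matching of established edges to a maximal matching. Each added edge is either not regular or meets an active edge that is not established. Let $X'$ be the number of edges that are not regular. The added edges are disjoint, so there are at most $2X+X'$ of them. Consequently
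$$H(2T)\ge\mu-2X-X'-\nu/\kappa .$$
Proposition 4.1 and Lemmas 3.1(a) and 3.2 now give
$$\mathbb E\sup_{t\ge2T}(\mu-H(t))^+\le\mathsf{Cst}\,\nu/\kappa .$$
By Markov's inequality, round $M_1D^3$ is played before time $2T$ with probability at most $2T/D^3\le1/\kappa$. This event contributes at most $\nu/\kappa$, and the theorem follows. ∎

## 5 Inefficient languages

### 5.1 Growth of a leaf

The following lemma bounds from below the share that a leaf obtains in a star. We allow all initial weights to equal $a\in\mathbb N$. The processes $Y_e$ in (3.2) then start from $a$.

**Lemma 5.1.** *Let $e=ik$ be an edge, let $d_k$ be the degree of $k$, and let $B\ge1$. There is a random variable $U\ge0$, with $\mathbb EU\le\mathsf{Cst}$, such that*
$$V_e(t)\ge\frac t{d_k}\exp(-BU)\qquad\text{whenever }V_i(t)-V_e(t)\le aB .$$

*Proof.* We estimate $A:=\int_0^tds/V_k=\int_0^tV_i\,dc_e$ in two ways. By (3.1) and the convexity of $x\mapsto1/x$,
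$$A\ge\log\frac t{ad_k}-U_1,\qquad U_1:=\int_0^\infty\frac{|\Pi_k(s)-s|}{(1+s)^2}\,ds .$$
On the other hand,
$$A\le\sum_{v=a}^{V_e(t)}(v+aB)\frac{\xi_v^e}{v^2}\le\log\frac{V_e(t)}a+1+U_2+BU_3,$$
where
$$U_2:=\sup_m\Big|\sum_{v=a}^m\frac{\xi^e_v-1}v\Big|,\qquad U_3:=a\sum_{v\ge a}\frac{\xi^e_v}{v^2}.$$
The three variables have universally bounded means, by Doob's inequality in the case of $U_2$. Take $U:=1+U_1+U_2+U_3$. ∎

### 5.2 Proof of Theorem 2.2

Given integers $K\ge1$ and $1\le d\le b$, set $q:=(K+1)b^2$. We build a graph in three layers.

1. The *core* consists of $2b^2$ disjoint stars with $K$ leaves each. Half are centred at a state and half at a signal, so the core has $q$ states and $q$ signals.
2. There are $q$ *outer* states and $q$ outer signals. We join core states to outer signals by a $d$-regular bipartite graph, and core signals to outer states likewise. We call these edges *bridges*.
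3. There are $b$ *decoy* states and $b$ decoy signals, joined to each other by a perfect matching. Each decoy is also joined to all outer vertices of the opposite class.

Then $\delta=d+1$ and $D=q+1$. Regular bipartite graphs have perfect matchings, so our graph has one too, and $\nu=M_1=2q+b$. Throughout, $K$ is fixed and $b\to\infty$.

Call a leaf *spoiled* once one of its bridges has weight more than $\sqrt b$. Outer vertices have weight at least $b$, so the bridges of an unspoiled leaf contribute at most $b^{-1/2}$ to $H$. Every edge other than a bridge at a leaf contains a centre or a decoy. As $h_i\le1$, we obtain, for $t\le\infty$,
$$\frac1\nu\,\mathbb E\sup_{s\le t}H(s)\le\frac1{K+1}+o(1)+\max_{\text{leaves }i}\mathbb P(i\text{ is spoiled by time }t).\tag{5.1}$$

The decoys serve to make the outer weights grow before the bridges can take over.

**Lemma 5.2.** *There is a universal constant $C_0$ such that, with probability tending to $1$, every outer vertex $j$ satisfies*
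$$\int_1^\infty\frac{ds}{s\,V_j(s)}\le\frac{C_0}{\log b}.$$

*Proof.* Let $m:=\lfloor(\log b)/6\rfloor$. By Lemma 3.1(b), $\mathbb P(\zeta_e\le3/m)\ge b^{-1/2}$ for large $b$. So, with probability at least $1-2q\exp(-\sqrt b)$, each outer vertex $j$ has a decoy neighbour $k$ with $\zeta_{jk}\le3/m$.

By (3.1), with probability tending to $1$ every decoy satisfies $V_k(s)\le3s$ for all $s\ge D$. On these events the integral is at most
$$\frac{\log D}b+3c_{jk}(\infty)\le\frac{\log D}b+\frac9m .\qquad∎$$

We now work on the event of Lemma 5.2. Let $f$ be a bridge at a core vertex $i$, and let $t_0\ge1$. If $\rho<\infty$ and $V_i(s)\ge\theta s$ for $t_0\le s<\rho$, then
$$c_f(\rho)\le\frac{t_0}b+\frac1\theta\min\Big(\frac{\log^+\rho}b,\ \frac{C_0}{\log b}\Big).\tag{5.2}$$

**Proof of (a).** Take $K=1$, and define regularity with $\kappa:=(\log b)/(32C_0)$. Let $d:=\lfloor b^\alpha\rfloor$, where $\alpha\in(0,1/5]$ is small enough that $d\exp(-\kappa/10)\to0$. Put $R:=2\kappa^2d$.

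Fix a core edge $e$. With probability tending to $1$, the edge $e$ and its $2d$ adjacent bridges are regular, and $\sum_{v\le m}\xi_v^e\le2m+R$ for all $m$. Assume that this holds.

Let $\rho$ be the first time at which the clock of one of these bridges reaches $1/(2\kappa)$. Before $\rho$ their gaps exceed $1/(2\kappa)$, so their weights are at most $2\kappa^2$. Hence, for $s<\rho$,
$$s\le\int_0^s(V_e+R)^2\,dc_e\le\sum_{v\le V_e(s)}(v+R)^2\frac{\xi_v^e}{v^2}\le4V_e(s)+2R+2R^2\kappa .$$
It follows that $V_e(s)\ge s/8$ for $t_0\le s<\rho$, where $t_0:=8R^2\kappa\le\sqrt b$.

If $\rho$ were finite, (5.2) would give $1/(2\kappa)\le b^{-1/2}+1/(4\kappa)$, which is false for large $b$. So $\rho=\infty$, and the leaf of $e$ is never spoiled. We conclude by (5.1).

**Proof of (b) and (c).** Take $K\ge3/\epsilon$. Fix a leaf $i$, and let $\rho$ be the first time at which one of its bridges is reinforced. If $f$ is that bridge, then $c_f(\rho)=\xi_1^f$.

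Apply Lemma 5.1 to the core edge at $i$, with $a=1$ and $B=d$. Choose $u\ge1$, depending only on $\epsilon$, such that $\mathbb P(U>u)\le\epsilon/6$. With probability at least $1-\epsilon/3$, we have both $U\le u$ and $\xi_1^f\ge\epsilon/(6d)$ for all $d$ bridges $f$ at $i$. On this event, if $\rho<\infty$, (5.2) gives
$$\frac\epsilon{6d}\le\frac1b+(d+K)\exp(ud)\min\Big(\frac{\log^+\rho}b,\ \frac{C_0}{\log b}\Big).\tag{5.3}$$

For (b), take $d:=\lfloor(\log b)/(4u)\rfloor$. For large $b$, (5.3) forces $\rho>\exp(\sqrt b)$. With probability tending to $1$, at least $\exp(D^{1/5})$ rounds have been played by that time.

For (c), take $d:=\lfloor(\log\log b)/(2u)\rfloor$. For large $b$, (5.3) is impossible, so $\rho=\infty$.

In both cases the right side of (5.1) is at most $2\epsilon/3+o(1)$, and $\delta$ has the stated order. ∎

### 5.3 Proof of Theorem 2.3

Let $m:=\lceil4\log K\rceil$. Take $2m$ disjoint stars with $K$ leaves each, half centred at a state and half at a signal. Join every state leaf to every signal leaf by a *cross edge*. This is the graph $G_K$. It has $M_1=m(K+1)$, $\delta=K$ and $D=mK+1$.

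**Proof of (a).** A maximal matching cannot miss both a state leaf and a signal leaf. Hence $\mu\ge mK$, and Theorem 2.1 gives the result.

**Proof of (b).** Equation (1.1) is obtained from $w_{ij}'=w_{ij}^2/(w_iw_j)$ by normalization and a change of time. Start this equation from $w_e=1$. By symmetry and uniqueness, the star edges have a common weight $y$ and the cross edges a common weight $z$, with
$$y'=\frac y{K(y+mKz)},\qquad z'=\frac{z^2}{(y+mKz)^2}.$$
Dividing the two equations and using $z\ge1$, we get, for large $K$,
$$1-\frac1z\le\int_1^\infty\frac{K\,dy}{y(y+mK)}=\frac{\log(1+mK)}m\le\frac12 .$$
So $z\le2$ at all times, and therefore $y\to\infty$. The normalized weights converge to the uniform distribution on the star edges. This is an equilibrium with $H=2m$.

**Proof of (c).** Let $\rho$ be the first time at which a cross edge has weight $4a$, and fix $\epsilon>0$. Apply Lemma 5.1 to every star edge, with $B=4mK$. We obtain $\theta>0$, independent of $a$, such that with probability at least $1-\epsilon$ all star edges satisfy $V_e(s)\ge\theta s$ for $s<\rho$.

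Put $t_1:=20/\theta^2$. On that event, the clock of each cross edge advances by at most
$$\int_{at_1}^\infty\frac{ds}{\theta^2s^2}=\frac1{20a}$$
between times $at_1$ and $\rho$.

The rates $r_e$ are bounded, homogeneous of degree $0$, and smooth on the positive orthant. The law of large numbers for density dependent chains (Ethier and Kurtz (1986), Theorem 11.2.1) therefore gives $V(at_1)/a\to w(t_1)$ in probability. Since $z\le2$, with probability tending to $1$ all cross edges have weight less than $3a$ at time $at_1$.

To go from $3a$ to $4a$, a cross edge $f$ needs its clock to advance by $\sum_{3a\le v<4a}\xi^f_v/v^2$. Multiplied by $a$, this sum tends in probability to $1/12>1/20$. Hence $\mathbb P(\rho=\infty)\ge1-\epsilon-o(1)$.

On the event just described, the cross edges have bounded weights while the weights of all star edges tend to infinity. Each star then contributes $1$ to the limit of $H$, so $H_\infty=2m$. As $\epsilon$ is arbitrary, the proof is complete. ∎
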